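# Limits of Explicit Non-separable Regularization for Sparse Signal Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Subtracting a smooth convex function from the L1 norm can reduce the bias of sparse approximation while the objective function stays convex. This paper determines how much bias can be removed when the subtracted function is explicit, i.e., composed of affine maps and convex non-decreasing Lipschitz functions of two variables. Coefficients are real, and bias is measured at large amplitude. For a Gaussian matrix with $M$ rows and between $2M$ and polynomially many columns, and for $k\leqslant M$ non-zero coefficients with random signs, the best explicit penalty of polynomial size removes the fraction $\min\{1,\sqrt M/k\}$ of the L1 bias, up to logarithmic factors. The limit holds at any depth, and a new penalty attains it. For oversampled Fourier frames and separated spikes, we also find the exact exponential rate at which the bias decays under the best choice of the matrix in the Selesnick–Farshchian penalty.**

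***Index Terms*—sparse approximation, non-separable regularization, bias, convex network, lower bound**

## I. Introduction

A standard way to obtain a sparse approximate solution of $y=Ax$, with $A\in\mathbb R^{M\times N}$, is to minimize

$$F(x)=\tfrac12\|y-Ax\|_2^2+\lambda\psi(x),\qquad \lambda>0, \tag{1}$$

with $\psi(x)=\|x\|_1$. This choice shrinks large coefficients. Selesnick and Farshchian [1] showed that the shrinkage can be reduced, with $F$ still convex, by a penalty

$$\psi(x)=\|x\|_1-g(x). \tag{2}$$

In their multivariate sparse regularization (MUSR), $g$ is a separable convex function of $Bx$ for some matrix $B$. They left open how $B$ should be chosen, and whether other functional forms do better [1, Secs. IV-D, VII].

The generalized minimax-concave (GMC) penalty [2] does better, but evaluating its $g$ requires solving a lasso problem. It is natural to ask whether some explicit formula can replace this inner problem.

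In this paper, we measure a penalty by the fraction $\rho\in[0,1]$ of the $\ell_1$ shrinkage that it removes at large amplitude. We measure a formula by its number $s$ of nodes as a convex network. Suppose $A$ is Gaussian, $C\log N\leqslant M\leqslant N/2$, and $s\geqslant CN^2$. For random signs on a fixed support of size $k\leqslant M$, we show that with high probability

$$c\min\Big\{1,\frac{\sqrt M}{k\sqrt{\log(eN/M)}}\Big\}\;\leqslant\;\sup_{\text{size}\,\leqslant s}\mathbb E\rho\;\leqslant\;C\,\frac{\sqrt M}{k}\log^{5/2}(sN). \tag{3}$$

Hence, for $N$ polynomial in $M$, formulas of polynomial size stop working near $k=\sqrt M$. In contrast, GMC has $\rho=1$ up to $k=cM/\log(eN/M)$.

The upper bound follows from Theorem 3, the main result, which covers every matrix whose row space has comparable $\ell_1$ and $\ell_2$ norms. The lower bound comes from a new penalty (Theorem 1). That penalty removes almost all the bias for small enough $k$, whereas MUSR removes on average only $O(1/\sqrt k)$ of it for Gaussian $A$.

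Theorem 2 treats the choice of $B$ for long Fourier frames with $M/N\to\alpha\in(0,1)$. For spikes at least $d$ bins apart, the least worst-case value of $1-\rho$ is $\tan(\pi(1+\alpha)/4)^{-d}$, up to powers of $d$. The matrix suggested in [1] has $\rho\to0$ when the number of spikes is proportional to $N$.

### A. Related work

The GMC construction was extended in [3], [4]. These works design penalties, and do not bound what a formula of given size can achieve.

Our convex networks include input-convex neural networks [5] with Lipschitz activations. Hertrich and Loho [6] bound the size of such networks from below by extension complexity. That method cannot give (3), because the polytope underlying GMC has only $2N$ facets. Hertrich and Stargalla [7] go beyond extension complexity for representing the support functions of certain combinatorial polytopes. Bakaev, Brunck, and Yehudayoff [8] determine the depth needed to approximate a simplex. Theorem 3 allows any depth and arbitrary convex non-decreasing Lipschitz gates, and it rules out even very coarse approximation.

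The difference of the $\ell_1$ norm and the largest-$K$ norm is a known non-convex penalty [9]. Theorem 1 combines this norm with the construction of [1], and with the matrix in the verifiable recovery condition of Juditsky and Nemirovski [10]. Their condition also stops at $k$ of order $\sqrt M$, but that is a limit of one particular test.

Section IV uses $L_1$ concentration of band-limited signals [11] and the Dolph–Chebyshev window [12]. Its exponential rate is familiar from Slepian's $L_2$ concentration problem [13]. What is new there is that the same rate governs every choice of $B$.

### B. Notation

All signals are real. The row space of $A$ is $\mathcal R$, and $P_T$ is the orthogonal projection onto a subspace $T$. The standard basis vectors are $e_n$. For a matrix, $\|B\|_1$ is the largest $\ell_1$ norm of a column. A *sign pattern* is a non-zero $\varepsilon\in\{0,\pm1\}^N$. The letters $c,C$ denote positive constants. They are absolute, except in Section IV, where they may depend on $\alpha$.

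## II. Admissible Penalties

**Property 1.** *The penalty (2) is admissible if:*

1) *$g$ is convex and differentiable, with $g(0)=0$ and $\nabla g(0)=0$;*
2) *$\psi\geqslant0$;*
3) *$F$ is convex.*

The MUSR and GMC penalties are admissible [1], [2].

**Proposition 1.** *Let $\psi$ be admissible and let $h(x)=\lim_{t\to\infty}g(tx)/t$. Then $\|\nabla g\|_\infty\leqslant1$, both $g$ and $h$ depend only on $Ax$, and $0\leqslant h(x)\leqslant\|x\|_1$. Moreover, $\langle\nabla g(v),x\rangle\leqslant h(x)$ for all $v$ and $x$.*

*Proof.* We have $0\leqslant g\leqslant\|\cdot\|_1$, and convexity gives the stated inequalities. Consider a line parallel to $\ker A$. On this line, $\psi$ is convex and the $\ell_1$ norm is piecewise affine. So $g$ is concave, hence affine, on each piece. Being differentiable, $g$ is affine on the whole line. Being non-negative, it is constant there. □

**Definition 1.** *For a sign pattern $\varepsilon$, we define $\rho(\varepsilon)=h(\varepsilon)/\|\varepsilon\|_1$.*

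**Lemma 1.** *Let $\psi$ be admissible and let $\varepsilon$ have $k$ non-zero entries. If a minimizer $\hat x$ of $F$ has the signs of $\varepsilon$ on the support of $\varepsilon$, then*

$$\langle A\varepsilon,\;y-A\hat x\rangle\geqslant\lambda k\,(1-\rho(\varepsilon)). \tag{4}$$

*Suppose that $\varepsilon$ is the unique minimizer of $\|v\|_1$ subject to $Av=A\varepsilon$, and that $y=tA\varepsilon+w$ with $w$ fixed. Then the sign condition holds for large $t$, and (4) becomes an equality as $t\to\infty$.*

*Proof.* The optimality condition is

$$A^{\mathsf T}(y-A\hat x)/\lambda+\nabla g(\hat x)\in\partial\|\hat x\|_1. \tag{5}$$

Pairing it with $\varepsilon$ shows that the left side of (4) equals $\lambda(k-\langle\nabla g(\hat x),\varepsilon\rangle)$. Proposition 1 gives (4).

For the second claim, (5) shows that $A(\hat x-t\varepsilon)$ stays bounded. Since $g$ depends only on $Ax$, the vector $\hat x$ has least $\ell_1$ norm among vectors with the same image. Hence $\hat x/t\to\varepsilon$ by uniqueness. Convexity gives $\langle\nabla g(\hat x),\hat x/t\rangle\geqslant g(\hat x)/t\to h(\varepsilon)$. Since $\nabla g$ is bounded, $\langle\nabla g(\hat x),\varepsilon\rangle\to h(\varepsilon)$. □

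The left side of (4) equals $\lambda k$ for the $\ell_1$ norm, and zero for least squares on the true support. Thus $\rho$ is the fraction of shrinkage removed. If $y=Ax+w$, then (4) also bounds the error, at any amplitude:

$$\|A(\hat x-x)\|_2\geqslant\frac{\lambda k(1-\rho(\varepsilon))-\langle A\varepsilon,w\rangle}{\|A\varepsilon\|_2}.$$

## III. Explicit Penalties

**Definition 2.** *A convex network with $s$ nodes is a list $g_1,\dots,g_s$ of functions on $\mathbb R^N$. Each $g_v$ is either affine or equal to $\varphi_v(g_i,g_j)$ with $i,j<v$, where $\varphi_v\colon\mathbb R^2\to\mathbb R$ is convex, Lipschitz, and non-decreasing in both arguments. A penalty has size at most $s$ if $h(x)=\lim_{t\to\infty}g_s(tx)/t$ for some such network.*

Non-negative combinations, maxima, and soft maxima are all allowed, and nodes may be reused. The network may depend on $A$ in any way. Only $h$ is constrained, so smoothing that changes $g$ by a bounded amount does not affect the size.

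We call $\psi$ a *ridge penalty* if $g$ is a finite sum of even convex functions of linear forms. Every MUSR penalty is a ridge penalty. If a ridge penalty is admissible, then

$$h(x)=\sum_j|\langle b_j,x\rangle|,\qquad b_j\in\mathcal R,\qquad\sum_j\|b_j\|_1\leqslant N. \tag{6}$$

Indeed, we absorb the asymptotic slopes into the $b_j$, use $h=h\circ P_{\mathcal R}$, and sum the inequalities $h(e_n)\leqslant1$.

We now generalize MUSR. Let $\|u\|_{(K)}$ be the sum of the $K$ largest magnitudes in $u$, and let $\|B\|_{1,K}=\max_n\|Be_n\|_{(K)}$. For $B\ne0$ and $0<\gamma\leqslant1$, define

$$g(x)=\min_u\Big\{\frac{\|u\|_{(K)}}{\|B\|_{1,K}}+\frac{\gamma}{2\lambda}\|Bx-u\|_2^2\Big\}. \tag{7}$$

When $K$ is the number of rows of $B$, this gives the MUSR penalty [1, eq. (63)] with the Huber function. For any $K$, computing $\nabla g$ takes one product with $B$, one with $B^{\mathsf T}$, and a projection onto $\{\|z\|_\infty\leqslant1,\ \|z\|_1\leqslant K\}$. This projection is a clipped soft threshold, found by sorting.

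**Theorem 1.** *If $B^{\mathsf T}B\preccurlyeq A^{\mathsf T}A$, then (7) defines an admissible penalty with $h(x)=\|Bx\|_{(K)}/\|B\|_{1,K}$.*

*Suppose also that $B$ is a positive multiple of an $N\times N$ matrix $H$, and that all entries of $H-I$ have magnitude at most $\nu$. Then the penalty has size $O(NK)$. On every support of size at most $K$,*

$$\rho(\varepsilon)\geqslant\frac{1-K\nu}{1+K\nu}\ \text{ for all signs},\qquad\mathbb E\rho(\varepsilon)\geqslant\frac{1-\nu}{1+K\nu}\ \text{ for uniform random signs}. \tag{8}$$

*Proof.* The function $g$ is the Moreau envelope of a norm, evaluated at $Bx$. So it is convex and differentiable, and it attains its minimum, zero, at the origin. Also, $\frac\gamma2\|Bx\|_2^2-\lambda g(x)$ is a maximum of affine functions, so $F$ is convex. Taking $u=Bx$ gives $g\leqslant\|\cdot\|_1$. The envelope differs from the norm by a bounded amount, which identifies $h$.

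Let $m_{n,j}$ be the largest sum of at most $j$ of the first $n$ magnitudes in $Bx$. Then

$$m_{n,j}=\max\{m_{n-1,j},\ m_{n-1,j-1}+|(Bx)_n|\},$$

which gives the size bound.

Finally, $\|H\|_{1,K}\leqslant1+K\nu$. If $\varepsilon$ has $k\leqslant K$ non-zero entries, then $\|H\varepsilon\|_{(K)}\geqslant\varepsilon^{\mathsf T}H\varepsilon$. The last quantity is at least $k-k^2\nu$, and its mean is at least $k(1-\nu)$. □

Any $H$ with rows in $\mathcal R$ has a multiple with $B^{\mathsf T}B\preccurlyeq A^{\mathsf T}A$. The best $H$ is found by linear programming, as in [10]. By duality, it achieves

$$\nu=\max\{\|z\|_\infty: Az=0,\ \|z\|_1\leqslant1\}. \tag{9}$$

## IV. The Choice of the Matrix B

In this section, $\mathcal R\neq\{0\}$ is invariant under cyclic shifts. A sign pattern is *$d$-separated* if its non-zero entries are at cyclic distance at least $d$ from each other. Define

$$\eta(d)=\inf_{\psi}\ \max_{\varepsilon}\ (1-\rho(\varepsilon)),$$

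where $\psi$ ranges over admissible ridge penalties and $\varepsilon$ over $d$-separated patterns. The number of rows of $B$ is unrestricted.

Let $\mu(d)$ be the least fraction of its $\ell_1$ norm that a non-zero vector of $\mathcal R$ can have outside $d$ consecutive indices.

**Lemma 2.** *If $N\geqslant3d$, then $\mu(d)/(32d)\leqslant\eta(d)\leqslant2\mu(d)$. The upper bound is achieved by MUSR with a circulant $B$.*

*Proof.* Let $b$ attain $\mu=\mu(d)$, and let the rows of $B$ be its cyclic shifts, scaled so that $B^{\mathsf T}B\preccurlyeq A^{\mathsf T}A$. Columns at distance at least $d$ have their main parts on disjoint sets of rows. Hence $\|B\varepsilon\|_1\geqslant(1-2\mu)\|B\|_1\|\varepsilon\|_1$, and Theorem 1 with $K=N$ gives the upper bound.

For the lower bound, select each index independently with probability $q=1/(8d)$. Let $\Omega$ consist of the selected indices having no other selected index at distance less than $d$. Each index lies in $\Omega$ with the same probability $p\leqslant q$. Two indices at distance at least $d$ both lie in $\Omega$ with probability at least $q^2(1-q)^{4d}\geqslant q^2/2$. Put uniform random signs $\varepsilon$ on $\Omega$.

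Fix $b\in\mathcal R$, and order the indices by decreasing $|b_n|$. Let $T$ contain those indices that are at distance less than $d$ from all their predecessors. Since $N\geqslant3d$, the set $T$ lies within $d$ consecutive indices. Each $n\notin T$ belongs to $\Omega$ together with a predecessor with probability at least $q^2/2$. Therefore

$$\mathbb E\big[\|b_\Omega\|_1-\|b_\Omega\|_\infty\big]\geqslant\tfrac12q^2\mu\|b\|_1.$$

Given $\Omega$, the mean of $|\langle b,\varepsilon\rangle|$ is at most $\|b_\Omega\|_2\leqslant\frac12(\|b_\Omega\|_1+\|b_\Omega\|_\infty)$. Thus

$$\mathbb E|\langle b,\varepsilon\rangle|\leqslant(1-q\mu/4)\,p\,\|b\|_1.$$

Summing over the rows in (6) gives $\mathbb Eh(\varepsilon)\leqslant(1-q\mu/4)\,\mathbb E\|\varepsilon\|_1$. So some $d$-separated pattern has $1-\rho\geqslant q\mu/4$. □

**Theorem 2.** *Let $A$ be the real Fourier tight frame whose rows span the frequencies $2\pi j/N$, $|j|\leqslant(M-1)/2$, with $M$ odd. Let $N\to\infty$ with $M/N\to\alpha\in(0,1)$, and set $\tau=\tan(\pi(1+\alpha)/4)$. For each $d\geqslant1$ and all sufficiently large $N$,*

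$$c\,d^{-3/2}\,\tau^{-d}\leqslant\eta(d)\leqslant C\,d\,\tau^{-d}. \tag{10}$$

*For MUSR with $B$ proportional to $A^{\mathsf T}A$, as in [1], every pattern with $k$ non-zero entries has $\rho\leqslant C\sqrt{N/k}\,/\log N$.*

*Proof.* Put $\theta=\pi\alpha$, so that $\tau=\sec(\theta/2)+\tan(\theta/2)$. By Lemma 2, it suffices for (10) to estimate $\mu(d)$.

Let $b\in\mathcal R$ have $\ell_1$ norm $\delta$ outside $\{0,\dots,d-1\}$, and let $f(\omega)=\sum_{n=0}^{d-1}b_n\mathrm e^{-\mathrm in\omega}$. Then $|f|\leqslant\delta$ at the grid frequencies outside the band. These become dense in $[\theta,\pi]$, and $f$ lies in a fixed finite-dimensional space. So $|f|\leqslant2\delta$ on $[\theta,\pi]$ for large $N$.

Now $|f|^2$ is an even polynomial of degree at most $2(d-1)$ in $\cos(\omega/2)$. The extremal property of Chebyshev polynomials gives $|f|\leqslant2\delta\tau^{d}$ everywhere. By Parseval's identity, $\|b\|_1\leqslant\delta+2\sqrt d\,\tau^d\delta$. Hence $\mu(d)\geqslant c\,d^{-1/2}\tau^{-d}$.

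Conversely, put $\theta_1=\theta(1-\frac1{2d})$ and $\theta_2=\theta(1-\frac1{4d})$. With $T_{d-1}$ the Chebyshev polynomial, let

$$f(\omega)=\mathrm e^{-\mathrm i(d-1)\omega/2}\;T_{d-1}\Big(\frac{\cos(\omega/2)}{\cos(\theta_1/2)}\Big).$$

This is the transform of a real sequence supported on $\{0,\dots,d-1\}$. Let $\chi$ be the even trapezoid equal to one for $|\omega|\leqslant\theta_1$ and zero for $\theta_2\leqslant|\omega|\leqslant\pi$. Let $b$ be the vector whose discrete Fourier transform samples $f\chi$. Then $b\in\mathcal R$ for large $N$, and $\|b\|_1\geqslant f(0)\geqslant c\tau^d$.

The function $f(1-\chi)$ is bounded by one. It is $Cd^2$-Lipschitz, because $|T_{d-1}'|\leqslant d^2$ on $[-1,1]$. Apply Cauchy–Schwarz and Parseval separately to its Fourier coefficients with $|n|\leqslant d^2$ and with $|n|>d^2$. This bounds their $\ell_1$ norm by $Cd$. Sampling periodizes the coefficients, which does not increase this norm. Hence $\mu(d)\leqslant Cd\tau^{-d}$.

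Finally, $A^{\mathsf T}A$ is proportional to $P_{\mathcal R}$, so for this choice $\rho\leqslant\|P_{\mathcal R}\varepsilon\|_1/(k\|P_{\mathcal R}\|_1)$. The numerator is at most $\sqrt{Nk}$. Also,

$$\|P_{\mathcal R}\|_1\geqslant\sum_{n=1}^{N-1}\frac{|\sin(\pi Mn/N)|}{\pi n}\geqslant c\log N,$$

since $|\sin n\omega|+|\sin(n+1)\omega|\geqslant|\sin\omega|$. □

Thus a tapered window on the data samples achieves the optimal rate. The choice in [1] corresponds to the rectangular window.

## V. The Limit for Convex Networks

### A. Spread row spaces

Section IV relied on localized vectors in $\mathcal R$. We now consider row spaces that contain none.

**Property 2.** *A subspace of $\mathbb R^N$ is $\kappa$-spread, where $0<\kappa\leqslant1$, if each of its vectors satisfies $\|u\|_1\geqslant\kappa\sqrt N\|u\|_2$.*

For the rest of this section, $\mathcal R$ is $\kappa$-spread.

Ridge penalties serve as a baseline. Let $\varepsilon$ be uniform among patterns with $k$ non-zero entries. For $b\in\mathcal R$ we have $\mathbb E|\langle b,\varepsilon\rangle|\leqslant\sqrt{k/N}\,\|b\|_2\leqslant\sqrt k\,\|b\|_1/(\kappa N)$. So (6) gives

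$$\mathbb E\rho(\varepsilon)\leqslant\frac1{\kappa\sqrt k}. \tag{11}$$

By Theorem 1, networks can do much better than (11). To bound them, we read a network as a Markov chain, as in dynamic programming, and use the fact that this chain has few states.

### B. A convex potential

The next lemma constructs a convex potential on any small set of points. At each point, the potential has a kink in all but a few directions of $\mathcal R$. We use three known facts.

- **(a)** Given finitely many distinct $y_a\in\mathbb R^D$, there are numbers $\phi_a$ such that the regions of $[-1,1]^D$ on which the different functions $\langle\zeta,y_a\rangle-\phi_a$ are largest have equal volume [14].
- **(b)** If the uniform distribution on a convex body has mean $\bar\zeta$ and covariance $QQ^{\mathsf T}$, then the body contains $\bar\zeta+Qv$ whenever $\|v\|_2\leqslant1$ [15, Thm. 4.1].
- **(c)** In a finite-dimensional normed space, a subspace of codimension at most $r$ is the range of a projection of norm at most $1+\sqrt r$ (Kadec–Snobar; see [16, Sec. III.B]).

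**Lemma 3.** *Let $(p_a)$ be a family of at most $\mathrm e^\ell$ points in $\mathbb R^N$, with $\ell\geqslant1$. There are numbers $\Phi_a$, vectors $m_a$, seminorms $\|\cdot\|_a$, and subspaces $T_a\subseteq\mathcal R$ of dimension at most $C\ell/\kappa^4$, such that for all $a,b$ and all $u\in\mathcal R$,*

$$\langle m_a,p_b-p_a\rangle+\|p_b-p_a\|_a\leqslant\Phi_b-\Phi_a\leqslant\|p_b-p_a\|_1, \tag{12}$$

$$\|u-P_{T_a}u\|_2\leqslant\frac{C\ell}{\kappa^4\sqrt N}\,\|u\|_a. \tag{13}$$

*Proof.* Set $D=\lceil8\ell/\kappa^2\rceil$. Fix indices $n_1,\dots,n_D$ and write $\Pi p=(p_{n_1},\dots,p_{n_D})$. Apply (a) to the points $y_a=\Pi p_a$, letting equal points share a region. The region of $a$ is convex and has volume at least $2^D\mathrm e^{-\ell}$. Each $\zeta$ in it satisfies $\langle\zeta,y_b-y_a\rangle\leqslant\phi_b-\phi_a$.

Let $\zeta$ be uniform on this region, with mean $\bar\zeta_a$ and covariance $Q_aQ_a^{\mathsf T}$. We take $Q_a$ lower triangular with positive diagonal. By (b),

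$$\langle\bar\zeta_a,y_b-y_a\rangle+\|Q_a^{\mathsf T}(y_b-y_a)\|_2\leqslant\phi_b-\phi_a\leqslant\|y_b-y_a\|_1, \tag{14}$$

where the right inequality uses any point in the region of $b$.

We need two properties of $Q=Q_a$. First, its Frobenius norm satisfies $\|Q\|_F^2\leqslant D$. Second, $Q_{ii}^2$ is the least mean-square error in predicting $\zeta_i$ affinely from $\zeta_1,\dots,\zeta_{i-1}$. Write the differential entropy of $\zeta_i$ given these variables as $\log2-\delta_i$. Then $\delta_i\geqslant0$, and the chain rule gives $\sum_i\delta_i\leqslant\ell$. Since the Gaussian maximizes entropy at fixed variance,

$$Q_{ii}\geqslant c_0\mathrm e^{-\delta_i}\geqslant c_0(1-\delta_i),\qquad c_0=\sqrt{2/(\pi\mathrm e)}. \tag{15}$$

Now let $n_1,\dots,n_D$ be independent and uniform, and define

$$\Phi_a=\tfrac ND\,\mathbb E\phi_a,\qquad m_a=\tfrac ND\,\mathbb E\,\Pi^{\mathsf T}\bar\zeta_a,\qquad G_a=\tfrac ND\,\mathbb E\,\Pi^{\mathsf T}Q_a^{\mathsf T}\Pi.$$

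Set $\|\xi\|_a=\|G_a\xi\|_1/\sqrt D$. Since $\|\Pi^{\mathsf T}v\|_1\leqslant\sqrt D\|v\|_2$, averaging (14) gives (12).

Write $G_a=\Lambda+\Gamma$, where $\Lambda$ comes from the diagonal of $Q$ and $\Gamma$ from the other entries. Then $\Lambda$ is diagonal, and

$$\Lambda_{nn}=\frac1D\sum_i\mathbb E[Q_{ii}\mid n_i=n],\qquad\Gamma_{nn'}=\frac1{ND}\sum_{i\ne j}\mathbb E[Q_{ji}\mid n_i=n,\ n_j=n'].$$

Cauchy–Schwarz gives $\|\Gamma\|_F^2\leqslant\mathbb E\|Q\|_F^2\leqslant D$. By (15), $\Lambda_{nn}\geqslant c_0(1-\bar\delta_n)$, where $\bar\delta_n\geqslant0$ and $\sum_n\bar\delta_n\leqslant N\ell/D\leqslant\kappa^2N/8$. So $\Lambda_{nn}\geqslant c_0/2$ outside a set of at most $\kappa^2N/4$ indices. The $\ell_1$ norm of $u$ on that set is at most $\frac12\kappa\sqrt N\|u\|_2$. Property 2 therefore gives

$$\|\Lambda u\|_1\geqslant\tfrac14c_0\kappa\sqrt N\|u\|_2,\qquad u\in\mathcal R.$$

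At most $r=64D/(c_0\kappa)^2$ singular values of $\Gamma$ exceed $c_0\kappa/8$. Let $\mathcal R'$ be the subspace of $\mathcal R$ orthogonal to the corresponding right singular vectors. Then

$$\|u\|_a\geqslant\tfrac18c_0\kappa\sqrt{N/D}\,\|u\|_2,\qquad u\in\mathcal R'. \tag{16}$$

In particular, $\mathcal R'$ meets the null space of $\|\cdot\|_a$ only in zero. Apply (c) to $\mathcal R$ modulo this null space. We obtain a projection $P$ of $\mathcal R$ onto $\mathcal R'$ with $\|Pu\|_a\leqslant(1+\sqrt r)\|u\|_a$. Let $T_a=\ker P$, which has dimension at most $r$. The Euclidean distance from $u$ to $T_a$ is at most $\|Pu\|_2$, so (16) gives (13). □

### C. Markov chains with few states

**Lemma 4.** *Let $x$ be a random vector with finitely many values and with $\mathbb E\mathrm e^{\langle u,x\rangle}\leqslant\mathrm e^{\sigma^2\|u\|_2^2/2}$ for all $u\in\mathcal R$. Given $x$, let $X_0,\dots,X_L$ be a Markov chain on a finite set $\mathcal V$, where $X_0$ is fixed and $L=2^J$. Let $q\colon\mathcal V\to\mathbb R^N$. Assume that:*

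1) *$\mathbb E[q(X_{t+1})-q(X_t)\mid X_t,x]\in\mathcal R$;*
2) *$\|q(X_L)\|_1\leqslant1$;*
3) *as $x$ varies, the transition laws out of each state span a space of dimension at most three.*

*Then, with $\ell=1+\log(|\mathcal V|(L+1))$,*

$$\mathbb E\langle q(X_L)-q(X_0),x\rangle\leqslant\frac{C\sigma\ell^{5/2}}{\kappa^6\sqrt N}. \tag{17}$$

*Proof.* Throughout, $I=[t,t']$ ranges over the dyadic intervals $[i2^j,(i+1)2^j]\subseteq[0,L]$ with $j\geqslant0$. Put $a_t=(X_t,t)$.

We first modify $q$ so that one potential controls all time scales. Set $Y_L=q(X_L)$. Going backward in time, let $Y_t$ be the average of $\mathbb E[Y_{t'}\mid X_t]$ over the dyadic intervals $[t,t']$ that start at $t$. These conditional expectations average over $x$ as well. By induction,

$$\|Y_t\|_1\leqslant1,\qquad Y_t-q(X_t)\in\mathcal R.$$

Since $Y_t$ is a function of $a_t$, we may write $Y_t=p_{a_t}$, with $p_a=0$ for pairs that never occur. Apply Lemma 3 to this family. Define

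$$\xi_I=Y_{t'}-Y_t,\qquad\omega_I=\mathbb E\|\xi_I\|_{a_t},\qquad u_I=\mathbb E[\xi_I\mid X_t,x].$$

Take the expectation of (12) with $(a,b)=(a_t,a_{t'})$, and sum over $I$. The linear terms belonging to each $t$ cancel, by the definition of $Y_t$. The potentials telescope at each of the $J+1$ scales. Hence

$$\sum_I\omega_I\leqslant2(J+1). \tag{18}$$

Each $u_I$ lies in $\mathcal R$, so $\|u_I\|_2\leqslant2/(\kappa\sqrt N)$. If $I$ has length one and $a_t$ is fixed, then by assumption 3 the possible values of $u_I$ span at most three dimensions. Enlarge $T_{a_t}$ to contain them. This preserves (13).

Write $P_a=P_{T_a}$ and

$$f_I=\mathbb E\langle u_I-P_{a_t}u_I,\,x\rangle.$$

Then $f_I=0$ for intervals of length one.

Next we compare adjacent scales. Let $I$ have halves $I'$ and $I''$, and let $a$ and $b$ be the values of $a_t$ at its start and its midpoint. The Markov property gives $u_{I''}=\mathbb E[\xi_{I''}\mid a,b,x]$, and so $u_I=u_{I'}+\mathbb E[u_{I''}\mid a,x]$. Therefore

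$$f_I-f_{I'}-f_{I''}=\mathbb E\langle v_I,x\rangle,\qquad v_I=(P_b-P_a)u_{I''}\in T_a+T_b. \tag{19}$$

Jensen's inequality gives $\mathbb E\|u_{I''}\|_b\leqslant\omega_{I''}$. Since $\xi_{I''}=\xi_I-\xi_{I'}$, it also gives $\mathbb E\|u_{I''}\|_a\leqslant\omega_I+\omega_{I'}$. Applying (13) at both $a$ and $b$, we get

$$\mathbb E\|v_I\|_2\leqslant\frac{C\ell}{\kappa^4\sqrt N}\,(\omega_I+\omega_{I'}+\omega_{I''}). \tag{20}$$

The vector $Y_0-q(X_0)$ is a constant in $\mathcal R$, and $P_{\mathcal R}x$ has mean zero. So the left side of (17) equals $\mathbb E\langle u_{[0,L]},x\rangle$. Summing (19) over the intervals of length at least two gives

$$\mathbb E\langle u_{[0,L]},x\rangle=\mathbb E\langle P_{a_0}u_{[0,L]},x\rangle+\sum_I\mathbb E\langle v_I,x\rangle\leqslant\mathbb E[\Theta V],$$

where

$$\Theta=\max_{a,b}\|P_{T_a+T_b}x\|_2,\qquad V=\|u_{[0,L]}\|_2+\sum_I\|v_I\|_2.$$

By (18) and (20), $\mathbb EV\leqslant C\ell^2/(\kappa^4\sqrt N)$. Moreover, $V\leqslant4L/(\kappa\sqrt N)$ always.

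The subspaces $T_a+T_b$ are not random. There are at most $\mathrm e^{2\ell}$ of them, each of dimension at most some $r\leqslant C\ell/\kappa^4$. Taking a $\frac12$-net of the unit sphere in each gives

$$\Pr(\Theta>\sigma z)\leqslant\mathrm e^{2\ell}\,5^r\,\mathrm e^{-z^2/8}.$$

With $z_0^2=8(3\ell+r\log5)$, this implies $\mathbb E(\Theta-\sigma z_0)_+\leqslant3\sigma/L$. Hence

$$\mathbb E[\Theta V]\leqslant\sigma z_0\,\mathbb EV+\frac{12\sigma}{\kappa\sqrt N}.$$

Since $z_0\leqslant C\sqrt\ell/\kappa^2$, this proves (17). □

### D. The main bound

**Theorem 3.** *Let $N\geqslant2$ and let $\mathcal R$ be $\kappa$-spread. Let $\Omega$ be a set of $k$ indices, and put $\sigma=\max\{\|u_\Omega\|_2:u\in\mathcal R,\ \|u\|_2\leqslant1\}$. Let $\varepsilon$ have uniform random signs on $\Omega$. Then every admissible penalty of size at most $s$ satisfies*

$$\mathbb E\rho(\varepsilon)\leqslant\frac{C\sigma\sqrt N}{\kappa^6\,k}\,\log^{5/2}(sN). \tag{21}$$

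*Proof.* Take a network as in Definition 2, and let $h_v(x)=\lim_{t\to\infty}g_v(tP_{\mathcal R}x)/t$. Each $h_v$ is the support function of a compact convex subset of $\mathcal R$, and $h_s=h$. At a gate with inputs $i,j$,

$$h_v(x)=\max_{\beta\in\mathcal C_v}\{\beta_1h_i(x)+\beta_2h_j(x)\}, \tag{22}$$

where $\mathcal C_v\subset[0,\infty)^2$ is the closure of the set of subgradients of $\varphi_v$. This set is compact.

Let $\mathcal Z=\{\pm e_1,\dots,\pm e_N\}$, and define

$$W_v=\sum_{z\in\mathcal Z}h_v(z)\geqslant0,\qquad c_v=\sum_{z\in\mathcal Z}h_v(-z)\,z.$$

If $W_v=0$, then the underlying set has zero width in every coordinate, so it is a single point $u\in\mathcal R$. In this case,

$$c_v=-2u\in\mathcal R,\qquad2h_v(x)+\langle c_v,x\rangle=0. \tag{23}$$

If $W_s=0$, then $h$ is linear and non-negative, hence zero. So assume $W_s>0$.

We define a chain whose states are the nodes with $W_v>0$ and the points of $\mathcal Z$. It starts at node $s$, and the points of $\mathcal Z$ are absorbing. Given $x=\varepsilon$, fix a maximizer $\beta$ in (22) at each gate. From $v$, the chain moves to $i$, to $j$, or to $z\in\mathcal Z$, with respective probabilities

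$$\frac{\beta_1W_i}{W_v},\qquad\frac{\beta_2W_j}{W_v},\qquad\frac{h_v(-z)-\beta_1h_i(-z)-\beta_2h_j(-z)}{W_v}. \tag{24}$$

These are non-negative by (22), and they sum to one. They are affine in $\beta$, which gives assumption 3 of Lemma 4.

Set $q(v)=c_v/W_v$ and $q(z)=z$. Let $L$ be the power of two in $[s,2s)$. The chain is absorbed by time $L$, which gives assumption 2.

By (24), moves into $\mathcal Z$ contribute $(c_v-\beta_1c_i-\beta_2c_j)/W_v$ to the mean of the next value of $q$. The move to $i$ contributes $\beta_1c_i/W_v$ if $W_i>0$; otherwise $c_i\in\mathcal R$ by (23). The same holds for $j$. This gives assumption 1.

Induction on $v$, using (22)–(24), shows that the chain started at $v$ is absorbed at a point $Z$ with

$$W_v\,\mathbb E[\langle Z,x\rangle\mid x]=2h_v(x)+\langle c_v,x\rangle.$$

Taking $v=s$, we obtain

$$2\,\mathbb Eh(\varepsilon)=W_s\,\mathbb E\langle q(X_L)-q(X_0),\varepsilon\rangle.$$

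By Proposition 1, $W_s\leqslant2N$. For $u\in\mathcal R$ we have $\mathbb E\mathrm e^{\langle u,\varepsilon\rangle}\leqslant\mathrm e^{\|u_\Omega\|_2^2/2}\leqslant\mathrm e^{\sigma^2\|u\|_2^2/2}$. Lemma 4 applies with $\ell\leqslant C\log(sN)$, and gives (21). □

### E. Remark

Theorem 3 applies to each support separately. It therefore covers well-separated supports, and penalties designed with knowledge of the support. It does not cover formulas that are convex for reasons other than the composition rule in Definition 2, such as cancellation between terms.

## VI. Examples

### A. Gaussian matrices and random tight frames

Let $A$ have independent standard Gaussian entries, with $C\log N\leqslant M\leqslant N/2$. Our bounds depend only on $\mathcal R$, so they also apply to a uniformly random tight frame.

The theorem of Kashin, Garnaev, and Gluskin [17, Chs. 9–10] states that, with probability at least $1-2\mathrm e^{-cm}$, every $z$ in the kernel of an $m\times N$ Gaussian matrix satisfies

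$$\|z\|_2\leqslant C\sqrt{\log(eN/m)/m}\;\|z\|_1. \tag{25}$$

The space $\mathcal R$ is distributed as such a kernel with $m=N-M$, so $\kappa\geqslant c$.

Fix $\Omega$ with $k\leqslant M$. With probability at least $1-2\mathrm e^{-cM}$, the columns in $\Omega$ have spectral norm at most $3\sqrt M$, and the least singular value of $A$ is at least $\sqrt N/5$ [17, Ch. 9]. Then $\sigma\leqslant15\sqrt{M/N}$, and Theorem 3 gives the upper bound in (3).

For the lower bound, apply (25) with $m=M$ to (9), and use Theorem 1 with $K=k$. Thus (3) holds with probability at least $1-C\mathrm e^{-cM}$. By (8), $\rho\to1$ uniformly over patterns when $k=o(\sqrt{M/\log(eN/M)})$. By (11), every MUSR penalty has $\mathbb E\rho\leqslant C/\sqrt k$ on uniformly random patterns.

For comparison, the GMC penalty [2] has

$$g(x)=\min_v\Big\{\|v\|_1+\frac\gamma{2\lambda}\|A(x-v)\|_2^2\Big\},\qquad h(x)=\min_{Av=Ax}\|v\|_1.$$

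If $k\leqslant cM/\log(eN/M)$, then (25) shows that a non-zero kernel vector has less than half its $\ell_1$ norm on any $k$ indices. Hence $\rho=1$ for GMC. To reach even $\mathbb E\rho=1/2$, an explicit penalty needs

$$sN\geqslant\exp\big(c\,(k^2/M)^{1/5}\big).$$

### B. Missing data

Let $U$ be an $N\times N$ orthogonal matrix with entries of magnitude at most $\sqrt{2/N}$, such as the real Fourier or cosine transform. Let $N$ be even, and let $A$ consist of a uniformly random half of the rows.

With probability tending to one, both halves have, after scaling, the restricted isometry property of order $cN/\log^4N$ [17, Ch. 12]. The kernel of each half then satisfies $\|z\|_2\leqslant C\log^2N\,\|z\|_1/\sqrt N$ [17, Ch. 6]. These two kernels are $\ker A$ and $\mathcal R$.

By (9) and Theorem 1, the penalty (7) has $\rho\to1$ when $k=o(\sqrt N/\log^2N)$. By Theorem 3 with $\sigma\leqslant1$, on every support and for every admissible penalty of size at most $s$,

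$$\mathbb E\rho\leqslant C\,\frac{\sqrt N}{k}\,\log^{12}N\,\log^{5/2}(sN).$$

The position of the missing samples therefore matters. With a contiguous half of the Fourier samples, Theorem 2 lets MUSR remove any fixed fraction below one of the bias on a linear number of separated spikes. With a random half, no explicit penalty of polynomial size removes a fixed fraction beyond $\sqrt N$ spikes, up to logarithmic factors.

## VII. Conclusion

This paper has bounded how far explicit convexity-preserving penalties can improve on the $\ell_1$ norm. For Fourier frames and separated spikes, a tapered window gives the best exponential rate available to any matrix $B$. For the random frames of Section VI, the largest-$K$ penalty extends near-complete removal of the bias to about $\sqrt M$ coefficients. No convex network of polynomial size goes further by more than logarithmic factors, so beyond that point no such network can replace the inner minimization of GMC.

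We have not determined the best power of the logarithm in (21). The attainability results concern the limit of large, equal amplitudes, and the best penalty at moderate amplitude remains to be found.
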